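\documentclass{article}

\usepackage[a4paper,margin=2.3cm]{geometry}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\usepackage{amsthm,amsmath,amsfonts}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cY}{\mathcal{Y}}

\title{A sharp limit on the stability of equally weighted ensembles\\ in Bayesian inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The ensemble transform (ET) method replaces the resampling step of a particle filter by a deterministic and consistent map. We ask whether this method, or any other that returns equally weighted members, can converge while its derivatives with respect to the observation stay bounded. For the ET method with independent forecasts in a linear Gaussian model with at least two observed directions, we show that the derivative of a typical member is asymptotically of rank at most one and that its moments of every order above two diverge. For general methods we find the exact worst-case rate. Suppose that the posterior is supported in the unit ball and is a $1$-Lipschitz function of bounded data in the quadratic Wasserstein distance. In fixed dimensions it can then be approximated to accuracy $\varepsilon$ by an equally weighted ensemble of size polynomial in $1/\varepsilon$ with Lipschitz constant $O(\varepsilon^{-1/3})$. If state and data both have dimension at least two, the exponent $1/3$ cannot be lowered, however large the ensemble. If either is scalar, a bounded constant suffices.
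\end{abstract}

\noindent {\bf AMS(MOS) subject classifications.} 65C05, 62F15, 62M20, 49Q22

\section{Introduction}

The ensemble transform (ET) method of \citet{reich13} turns an importance-weighted forecast ensemble into an equally weighted analysis ensemble by solving a discrete optimal transportation problem. It is consistent without parametric assumptions on the prior or the posterior \citep{reich13,myers21}. Because it is deterministic, one can also perturb its input and follow the response of the ensemble. This is done in multilevel filtering \citep{gregory16}, in approximations to the gain of the feedback particle filter \citep{taghvaei18} and, after entropic regularization, in differentiable particle filters \citep{corenflos21}. Related aims lie behind the continuous resampling schemes of \citet{malik11} and \citet{cumlin26}. In all these uses one would like the ensemble to be no more sensitive than the posterior that it represents. For a scalar state the ET step is indeed non-expansive in the Wasserstein distance, so one may hope to strengthen consistency to consistency with bounded derivatives.

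We determine how far such a strengthening can go. The ET method already fails to reproduce the Kalman gain in a linear Gaussian model with two observed directions. The cause is the sparsity of the optimal coupling noted by \citet{reich13}, which leaves a typical member essentially one direction in which to move. Our main result is that no other choice of transform is stable in general. For posteriors on the unit ball of $\R^N$ that are $1$-Lipschitz in bounded data $y\in\R^K$, with $K,N\ge2$ fixed, the best Lipschitz constant that can be guaranteed for an equally weighted ensemble of accuracy $\varepsilon$ has exact order $\varepsilon^{-1/3}$. The lower bound does not depend on the ensemble size. It also holds in mean square, and for random methods with Lipschitz realizations.

The closest earlier result is due to \citet[Section 5]{lavenant19}. He showed that a family of measures depending on two parameters need not be a superposition of labelled particle trajectories. His counterexample, the two-valued complex square root, is itself an ensemble with two members, so it does not obstruct methods whose members may exchange labels. He also pointed out that it is unclear whether the theory of measure-valued maps is a limit of that of the unordered ensembles of \citet{almgren00}. Optimal transport plans are known not to be Lipschitz in their marginals \citep[e.g.][]{ford25}, but this concerns one particular construction. Our bound applies to all unordered ensembles, and we know of no earlier determination of the rate.

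Section \ref{sec2} sets up the problem and settles the scalar cases. Section \ref{sec3} treats the derivative of the ET method. The general lower bound is proved in Section \ref{sec4} by means of a phase measurement, and Section \ref{sec5} contains the matching construction.

\section{Ensembles as functions of the data} \label{sec2}

Let $\pi_{X^f}$ be a prior probability density function (PDF) on $\R^N$ and $\pi_Y(y|x)$ a likelihood. We write $\nu_y$ for the posterior given $y\in\R^K$. A forecast ensemble $x_1^f,\ldots,x_M^f$ has normalized importance weights $w_i(y)\propto\pi_Y(y|x_i^f)$. The ET method returns
\begin{equation}\label{ET}
x_j^a(y)=\sum_{i=1}^M p_{ij}(y)\,x_i^f,\qquad j=1,\ldots,M,
\end{equation}
where ${\bf P}=(p_{ij})$ minimizes $\sum_{i,j}p_{ij}\|x_i^f-x_j^f\|^2$ subject to
\begin{equation}\label{constraints}
p_{ij}\ge0,\qquad \sum_i p_{ij}=1,\qquad \sum_j p_{ij}=Mw_i .
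\end{equation}

For $\xi=(\xi_1,\ldots,\xi_M)\in(\R^N)^M$ put
\[
\|\xi\|_M^2=\frac1M\sum_j\|\xi_j\|^2,\qquad [\xi]=\frac1M\sum_j\delta_{\xi_j},
\]
and let $\cE_M$ be the set of all measures $[\xi]$. We denote the quadratic Wasserstein distance by $W$. On $\cE_M$ it is given by $W([\xi],[\xi'])=\min_\Pi\|\xi-\Pi\xi'\|_M$, where $\Pi$ runs over the permutations of the members. We will also use that $W^2$ is jointly convex under mixtures of measures.

Once its forecast ensemble and its random numbers are fixed, any equal-weight method defines a map $y\mapsto\mu_y\in\cE_M$. We compare this map with the exact one on well-conditioned problems. A family of probability measures $\{\nu_y\}_{y\in\cY}$ is called \emph{admissible} if $\cY$ is a compact convex subset of the unit ball of $\R^K$, each $\nu_y$ is supported in the closed unit ball of $\R^N$, and
\[
W(\nu_y,\nu_{y'})\le\|y-y'\|\qquad\text{for all }y,y'\in\cY .
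\]
Let $\Lambda_{K,N}(\varepsilon)$ be the infimum of the numbers $L$ with the following property: for every admissible family there are an $M$ and an $L$-Lipschitz map $\mu:\cY\to\cE_M$ such that $W(\mu_y,\nu_y)\le\varepsilon$ on $\cY$.

\begin{lemma}\label{scalar}
If $N=1$ or $K=1$, then $\Lambda_{K,N}(\varepsilon)\le2$ for all $\varepsilon>0$.
\end{lemma}

\begin{proof}
For $N=1$, $W$ is the $L^2(0,1)$ distance between quantile functions. Let $F_y^{-1}$ be the quantile function of $\nu_y$ and take the members
\begin{equation}\label{quantile}
x_j(y)=M\int_{(j-1)/M}^{j/M}F_y^{-1}(u)\,du .
\end{equation}
This is an orthogonal projection in $L^2(0,1)$, so it is non-expansive. Its error is at most $2M^{-1/2}$, because $F_y^{-1}$ is monotone with values in $[-1,1]$.

For $K=1$, divide $\cY$ into intervals of equal length $h\le\varepsilon/2$. With $M$ large, choose at each node an element of $\cE_M$ within $h/2$ of $\nu_y$. Neighbouring choices are within $2h$ of each other. Linear interpolation along optimal matchings is therefore $2$-Lipschitz and has error at most $2h$.
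\end{proof}

Applied to the weighted forecast ensemble, (\ref{quantile}) is exactly the univariate ET step.

\section{The gain of the ensemble transform method} \label{sec3}

We call the $N\times K$ matrix $Dx_j^a(y)$ the \emph{gain} of member $j$. We write $\sigma_1\ge\sigma_2$ for the two largest singular values of a matrix, and assume $K,N\ge2$. The \emph{graph} of ${\bf P}$ has $M$ row vertices and $M$ column vertices, with row $i$ joined to column $j$ if $p_{ij}>0$. The first lemma is a standard genericity statement. It needs a short argument here because the same points serve as sources and targets.

\begin{lemma}\label{forest}
For Lebesgue almost every forecast ensemble, the minimizer ${\bf P}$ is unique for every probability vector $w$, its graph is a forest, and it is a Lipschitz function of $w$.
\end{lemma}

\begin{proof}
Suppose that the graph of a minimizer contains a cycle. Alternating signs along it give a matrix $(c_{ij})$ with entries $0,\pm1$ and vanishing row and column sums. Optimality implies $\sum c_{ij}\|x_i^f-x_j^f\|^2=0$. The polynomials $\|x_i-x_j\|^2$, $i<j$, are linearly independent, and there are finitely many cycles. Outside a null set of ensembles we therefore get $c_{ij}=-c_{ji}$ for $i\ne j$. Hence $p_{ij}$ and $p_{ji}$ are both positive for some $i\ne j$. Moving mass from these two entries to the diagonal lowers the cost, which is a contradiction.

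The difference of two minimizers has vanishing row and column sums and is supported on the graph of their average. That graph is a forest, so the difference is zero. Limits of minimizers are minimizers, so ${\bf P}$ is continuous in $w$. On each forest, (\ref{constraints}) determines ${\bf P}$ as an affine function of $w$. A continuous selection from finitely many affine functions on a convex set is Lipschitz.
\end{proof}

\begin{lemma}\label{rank}
Let the ensemble be as in Lemma \ref{forest} and let ${\bf P}$ be differentiable at $y$. Put $\beta=\sum_i\|\nabla w_i(y)\|$ and $\Delta_j={\rm diam}\{x_i^f:p_{ij}(y)>0\}$. For every $s>0$, all but at most $2\beta M/s$ members satisfy
\[
\sigma_2(Dx_j^a(y))\le s\,\Delta_j .
\]
\end{lemma}

\begin{proof}
Root each tree of the graph at a row vertex. Give row $i$ the load $M\|\nabla w_i\|$, so that the total load is $\beta M$. Consider a column $j$ with parent $i_0$ and children $i_1,i_2,\ldots$, ordered so that the total loads $b_1\ge b_2\ge\cdots$ of their subtrees decrease.

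Entries of ${\bf P}$ that vanish at $y$ have zero gradient there, since they are non-negative. Differentiating (\ref{constraints}) and summing over the subtree of $i_r$ shows that $\nabla p_{i_rj}$ is the sum of $M\nabla w_i$ over the rows of that subtree. Thus $\|\nabla p_{i_rj}\|\le b_r$. As the column sums are constant,
\[
Dx_j^a=\sum_{r\ge1}(x_{i_r}^f-x_{i_0}^f)(\nabla p_{i_rj})^T .
\]
The first term has rank at most one, so $\sigma_2(Dx_j^a)\le\Delta_j(b_2+b_3+\cdots)$.

Mark $j$ if $b_2+b_3+\cdots>s$. In that case $b_1+b_3+\cdots\ge b_2+b_4+\cdots>s/2$. Insert two new vertices directly below each marked column, and attach the odd children to one and the even children to the other. The vertices whose subtrees have load greater than $s/2$ form a rooted forest in which every marked column has two children. The leaves of this forest have disjoint subtrees, so there are at most $2\beta M/s$ of them. The number of marked columns does not exceed the number of leaves.
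\end{proof}

Now let the prior be Gaussian with covariance $\Sigma>0$, and let $Y=HX^f+\Xi$ with independent Gaussian noise of covariance $R>0$. The optimal map from the prior to the posterior is
\[
\Psi_y(x)=\Psi_0(x)+Gy,\qquad G=\Sigma H^T(H\Sigma H^T+R)^{-1},
\]
where $\Psi_0$ is affine. The Kalman gain $G$ has the same rank as $H$.

\begin{theorem}\label{thmET}
Assume that ${\rm rank}\,H\ge2$ and that $x_1^f,x_2^f,\ldots$ are drawn independently from the Gaussian prior. Let $\cY\subset\R^K$ and $B\subset\R^N$ be balls. Almost surely, as $M\to\infty$, the ET method (\ref{ET}) satisfies
\begin{equation}\label{rankone}
\frac1M\sum_{j=1}^M\int_\cY\min\{1,\sigma_2(Dx_j^a)\}\,dy\to0
\end{equation}
and, for every $\alpha>2$,
\begin{equation}\label{blowup}
\frac1M\sum_{j:\,x_j^f\in B}\int_\cY\|Dx_j^a\|^\alpha\,dy\to\infty .
\end{equation}
\end{theorem}

\begin{proof}
Almost surely Lemma \ref{forest} applies for all $M$ and the empirical forecast measures converge weakly to the prior. Fix $y$. The likelihood and its $y$-gradient are bounded and continuous in $x$. Hence the weighted measures converge weakly to $\nu_y$, and $\beta$ remains bounded. By \citet{mccann95}, weak limits of cyclically monotone couplings are cyclically monotone, and such a coupling is unique when its first marginal has a PDF. The optimal couplings thus converge weakly to the law of $(X^f,\Psi_y(X^f))$.

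Monotonicity makes this convergence locally uniform \citep[cf.][]{segers22}: for every ball $B'$,
\begin{equation}\label{uniform}
\max\{\|x_i^f-\Psi_y(x_j^f)\|:\ p_{ij}>0,\ x_j^f\in B'\}\to0 .
\end{equation}
To see this, take points $(x_M,z_M)$ in the supports of the couplings with $x_M\to x$ along a subsequence. Every $(x',\Psi_y(x'))$ is a limit of support points $(x_M',z_M')$, and $\langle z_M-z_M',x_M-x_M'\rangle\ge0$. If $z_M$ were unbounded, a limiting direction $v$ would satisfy $\langle v,x-x'\rangle\ge0$ for all $x'$, which is impossible. Any finite limit point $z$ satisfies $\langle z-\Psi_y(x'),x-x'\rangle\ge0$ for all $x'$. Letting $x'\to x$ from each direction gives $z=\Psi_y(x)$, and (\ref{uniform}) follows.

In particular $\Delta_j\to0$ uniformly over $x_j^f\in B'$. Lemma \ref{rank}, with $s$ and $B'$ arbitrarily large, shows that $M^{-1}\sum_j\min\{1,\sigma_2(Dx_j^a(y))\}\to0$ for almost every $y$. Dominated convergence gives (\ref{rankone}).

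Suppose that the left side of (\ref{blowup}) is bounded along a subsequence. A positive fraction of the forecasts lies in $B$. By Markov's inequality and (\ref{rankone}), we can select one of them, $j=j(M)$, such that
\[
u_M(y)=x_j^a(y)-\Psi_0(x_j^f)
\]
has $Du_M$ bounded in $L^\alpha(\cY)$ and $\sigma_2(Du_M)\to0$ in measure. By (\ref{uniform}), $u_M(y)\to Gy$ pointwise. The Poincar\'e inequality and Rellich's theorem then give $u_M\to Gy$ strongly and $Du_M\to G$ weakly in $L^\alpha$. The identity
\[
\partial_ku\,\partial_lv-\partial_lu\,\partial_kv=\partial_k(u\,\partial_lv)-\partial_l(u\,\partial_kv)
\]
shows, as in \citet{ball77}, that the $2\times2$ minors of $Du_M$ converge to those of $G$ as distributions. These minors are bounded by $\sigma_1(Du_M)\sigma_2(Du_M)$. This product is bounded in $L^{\alpha/2}$ and tends to zero in measure, so it tends to zero in $L^1$. Hence $G$ has rank at most one, contrary to assumption.
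\end{proof}

Since $\|Dx_j^a-G\|\ge\sigma_2(G)-\sigma_2(Dx_j^a)$, the gain of a typical member stays away from the Kalman gain, although the member itself converges. In this model the defect belongs to the method, as a fixed ensemble translated by $Gy$ has the correct gain. We turn next to a model in which no method is stable.

\section{A lower bound for all equal-weight methods} \label{sec4}

Let $N\ge2$ and write $x=(r\cos\phi,r\sin\phi,x')$. Fix any prior PDF with finite second moment that does not depend on $\phi$, for example a standard Gaussian or the uniform PDF on the unit ball. In this section $c$, $C$ and $C_0$ are positive constants that depend only on the prior.

Identify $\R^2$ with $\mathbb{C}$. For an integer $n\ge1$ consider the noisy phase measurement
\begin{equation}\label{phase}
Y=a\,(e^{in\phi}+\Xi),\qquad a=C_0/n,
\end{equation}
where $\Xi$ is independent of the state and has PDF proportional to $(4-|\xi|^2)_+^2$. We take the data set $\cY=\{|y|\le2a\}$. With $z=y/a$, the posterior has PDF $q_z(n\phi)\pi_{X^f}(x)$, where
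\[
q_z=\frac{f_z^2}{A_z},\qquad f_z(\psi)=\bigl(3-|z|^2+2|z|\cos(\psi-\arg z)\bigr)_+,\qquad A_z=\frac1{2\pi}\int_0^{2\pi}f_z^2\,d\psi .
\]
For $|z|\le2$ the function $f_z(\psi)$ is uniformly Lipschitz in $(z,\psi)$, and its maximum over $\psi$ lies in $[3,4]$. Hence $c\le A_z\le C$. The PDF of $Y/a$ is proportional to $A_z$. It follows that $\cY$ has a positive probability independent of $n$, and that the law of $Y$ on $\cY$ is comparable to the uniform one.

\begin{lemma}\label{wellposed}
The constant $C_0$ can be chosen so that $W(\nu_y,\nu_{y'})\le|y-y'|$ on $\cY$ for all $n$.
\end{lemma}

\begin{proof}
Let $z$ move along a segment at unit speed in time $t$. Then $|\partial_tq_z|\le Cf_z$. Put $\psi_0=\arg z+\pi$ and $J(\psi)=-\int_{\psi_0}^\psi\partial_tq_z$. This function is periodic because $\partial_tq_z$ has mean zero. Since $f_z$ is non-decreasing in the angular distance from $\psi_0$, we have $|J|\le Cf_z$ and so $J^2\le Cq_z$.

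Rotation with angular velocity $J(n\phi)/(nq_z(n\phi))$ solves the continuity equation for the posterior. This velocity field has norm at most $C/n$ in $L^2(\nu_y)$. The time integral of this norm bounds the distance $W$ \citep[Theorem 8.3.1]{ags08}. Therefore $W(\nu_y,\nu_{y'})\le C|z-z'|/n$, and we take $C_0=C$.
\end{proof}

A Lipschitz map $\mu:\cY\to\cE_M$ is a multiple-valued function in the sense of \citet{almgren00}. We need three facts about such maps.
\begin{itemize}
\item[(i)] Along a Lipschitz curve $y(t)$, defined on an interval, the members can be labelled by Lipschitz functions $x_j(t)$ \citep[Proposition 1.2]{dls11}. A closed curve may permute the labels.
\item[(ii)] The members have derivatives $Dx_j(y)$ at almost every $y$ \citep[Theorem 1.13]{dls11}. The \emph{sensitivity}
\[
S(y)=\Bigl(\frac1M\sum_j\|Dx_j(y)\|_F^2\Bigr)^{1/2},
\]
with the Frobenius norm, is at most $\sqrt2$ times the Lipschitz constant of $\mu$.
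\item[(iii)] Stokes' theorem holds after summation over the members: for a disc $D\subset\cY$ and a smooth one-form $\omega$ on $\R^N$, $\sum_j\int_{\partial D}x_j^*\omega=\int_D\sum_jx_j^*d\omega$ \citep[Theorem 2.1]{dls15}.
\end{itemize}

The idea of the lower bound is as follows. For $y$ near the boundary of $\cY$ the posterior occupies $n$ separated sectors, and one circuit of $y$ moves each sector onto the next. If the members travel with their sectors, they produce a circulation of order $1/n$. By (iii) this circulation must be generated on a disc of area of order $1/n^2$, which forces $S^2$ to be at least of order $n$. The circulation can be cancelled only by members that run backwards through the empty gaps, and these contribute to the error.

\begin{theorem}\label{thmlower}
Consider the model (\ref{phase}). Let $M$ be arbitrary and let $\mu:\cY\to\cE_M$ be a Lipschitz map, or a random map with Lipschitz realizations. Let $E^2$ and $L^2$ be the means of $W(\mu_y,\nu_y)^2$ and $S(y)^2$, taken over uniformly distributed $y\in\cY$ and over the randomness. Then
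\begin{equation}\label{tradeoff}
\frac{L^2}{n}+n^3E^2\ge c .
\end{equation}
Consequently, for $K,N\ge2$ there is a $c_N>0$ such that $\Lambda_{K,N}(\varepsilon)\ge c_N\,\varepsilon^{-1/3}$ for all small $\varepsilon$.
\end{theorem}

\begin{proof}
Since (\ref{tradeoff}) is linear in $L^2$ and $E^2$, it suffices to treat a deterministic map. Choose a smooth function $\chi(r)\ge0$ with compact support in $(0,\infty)$ and prior mean one. Its posterior mean is also one, because the observation does not change the law of $r$. Choose a smooth $2\pi$-periodic function $b$ with $b'=1$ on $[-3\pi/4,3\pi/4]$.

Fix $\rho\in[\sqrt3,2]$ and follow the members along the circle $y(t)=a\rho e^{it}$, $0\le t\le2\pi$. Write $\langle\cdot\rangle$ for the average over the members, and put $e(t)=W(\mu_{y(t)},\nu_{y(t)})$. By (ii) and Fubini's theorem, for almost every $\rho$,
\begin{equation}\label{speed}
\langle\|\dot x\|^2\rangle^{1/2}\le CS/n\qquad\text{for almost every }t .
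\end{equation}
The average $\langle\chi(r)\,b(n\phi-t)\rangle$ does not depend on the labels, so it has the same value at $t=0$ and $t=2\pi$. Integrating its derivative and rearranging gives
\begin{equation}\label{identity}
\int_0^{2\pi}\!\langle\chi\rangle\,dt
=n\int_0^{2\pi}\!\langle\chi\dot\phi\rangle\,dt
+\int_0^{2\pi}\!\langle\chi'\dot r\,b\rangle\,dt
-\int_0^{2\pi}\!\langle\chi\,(1-b')(n\dot\phi-1)\rangle\,dt ,
\end{equation}
where $b$ and $b'$ are evaluated at $n\phi-t$.

The left side is at least $2\pi-C\int e\,dt$, because $\chi$ is Lipschitz. The form $\omega=\chi(r)\,d\phi$ is smooth and $d\omega$ is bounded. By (iii), the first term on the right is at most
\[
Cn\int_\cY S^2\,dy\le CL^2/n .
\]
By (\ref{speed}), the second term is at most $Cn^{-1}\int S\,dt$.

For the third term, note that $\rho^2\ge3$, so $\nu_{y(t)}$ is carried by the sectors $\cos(n\phi-t)\ge0$. A member with $\chi(1-b')\ne0$ has $r\ge c$ and makes an angle of at least $\pi/(4n)$ with these sectors. Its distance from them is therefore at least $c/n$, and the fraction of such members is at most $Cn^2e^2$. On the support of $\chi$ we have $|\dot\phi|\le C\|\dot x\|$. By the Cauchy--Schwarz inequality and (\ref{speed}), the third term is at most $C\int(neS+n^2e^2)\,dt$ in absolute value.

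The circles with $\rho\in[\sqrt3,2]$ fill a quarter of $\cY$. Averaging (\ref{identity}) over them yields
\[
2\pi\le C\,\bigl(E+L^2/n+L/n+nEL+n^2E^2\bigr).
\]
If $U$ denotes the left side of (\ref{tradeoff}), the right side here is at most $C(U+\sqrt U)$. This proves (\ref{tradeoff}).

Finally take the uniform prior on the unit ball and regard $\cY$ as a subset of $\R^K$. By Lemma \ref{wellposed} the posteriors form an admissible family for large $n$. Let $n$ be the largest integer with $n^3\varepsilon^2\le c/2$, where $c$ is the constant in (\ref{tradeoff}). Then $E\le\varepsilon$ implies $L^2\ge cn/2$, which is of order $\varepsilon^{-2/3}$.
\end{proof}

{\sc Example.} {\it One admissible family serves for all $\varepsilon$. Take the uniform prior. For each large $n=2^l$ place a disc of radius $4a=4C_0/n$ in the unit disc, keeping these discs disjoint. To the point with offset $a\rho e^{it}$ from the centre of such a disc, assign the posterior of (\ref{phase}) at $z=\min\{\rho,4-\rho\}e^{it}$. Outside the discs assign the prior, which is the posterior at $z=0$. This family is $1$-Lipschitz. Applying (\ref{tradeoff}) on the appropriate disc shows that, for all small $\varepsilon$, every equally weighted approximation with uniform error $\varepsilon$ has Lipschitz constant at least $c\varepsilon^{-1/3}$.}

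\medskip

{\sc Example.} {\it With Gaussian measurement errors the argument loses only a logarithm. Let $\Xi$ in (\ref{phase}) be standard Gaussian, so that $q_z(\psi)\propto\exp(|z|\cos(\psi-\arg z))$. In the proof of Lemma \ref{wellposed} we then have $|\partial_tq_z|\le2q_z$ and $|J|\le2\pi q_z$, so the lemma holds on the whole plane. Take $\cY=\{|z|\le5\log n\}$ and use the circles that fill its outer quarter. On these circles the set $\cos(n\phi-t)<0$ has posterior mass at most $3e^{-|z|/2}\le3n^{-2}$. The proof of Theorem \ref{thmlower} goes through with $e+n^{-2}$ in place of $e$ and $S\log n$ in place of $S$. For large $n$ it gives
\[
\frac{L^2(\log n)^2}{n}+n^3E^2\ge c ,
\]
with means over uniform $y\in\cY$. By Lemma \ref{forest} this covers the ET method with independent forecasts. It also covers every regularization that is Lipschitz in the data.}

\section{A matching construction} \label{sec5}

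We now show that no admissible family is worse than the phase measurement. The first step is to contract a loop in $\cE_m$ along which the members are permuted by small displacements.

\begin{lemma}\label{filling}
Let $\xi$ consist of $m$ points in the unit ball, and let $\Pi$ be a permutation with $\|\xi-\Pi\xi\|_m\le\lambda$, where $0<\lambda\le1$. The loop
\[
t\mapsto[(1-t)\xi+t\,\Pi\xi],\qquad 0\le t\le1,
\]
can be deformed into a constant loop by a homotopy $[0,1]\times(\R/\mathbb{Z})\to\cE_m$ with Lipschitz constant at most $C\sqrt\lambda$. Here $C$ is an absolute constant, and all members stay in the unit ball.
\end{lemma}

\begin{proof}
Each cycle of $\Pi$ is a closed polygon, and each member traverses one edge. Put $k=\lceil1/\lambda\rceil$. Call a polygon long if it has at least $k$ edges, and cut it into chains of between $k$ and $2k$ consecutive edges. Every other polygon counts as a single chain. By the Cauchy--Schwarz inequality, the Euclidean lengths $l$ of the chains satisfy
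\begin{equation}\label{chains}
\frac1m\sum_{\rm chains}l^2\le2k\lambda^2\le4\lambda .
\end{equation}

We first change the timing. In a chain with vertices $v_0,\ldots,v_d$, let the members traverse their edges one after another, starting with the edge at $v_0$, each at speed $l$. Interpolate linearly between the original loop and this one. The speed in the homotopy parameter is at most $\lambda$. By (\ref{chains}), the speed in $t$ is at most $\lambda+2\sqrt\lambda$.

As an unordered set, each chain now consists of members resting at $v_1,\ldots,v_{d-1}$ and a single runner that travels from $v_0$ to $v_d$. Contract the paths of the runners linearly. On a long polygon contract them to the origin, and otherwise to the starting point of the runner. The loop stays closed, since each runner ends where the next runner on its polygon starts. The speed in $t$ does not increase. At most $m/k$ runners belong to long polygons, so the squared speed in the homotopy parameter is at most $1/k+4\lambda\le5\lambda$.
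\end{proof}

We apply this lemma on a grid in data space and then average over translations of the grid. That device is borrowed from the deformation theorem of \citet{ff60}. Here the average is realized by pooling ensembles.

\begin{theorem}\label{thmupper}
There are constants $C_K$ and $C_{K,N}$ with the following property. For every admissible family, every $0<\varepsilon\le1$ and every $M\ge C_{K,N}\,\varepsilon^{-(N+K+4)}$, there is a map $\mu:\cY\to\cE_M$ such that
\[
W(\mu_y,\nu_y)\le\varepsilon,\qquad W(\mu_y,\mu_{y'})\le C_K\,\varepsilon^{-1/3}\|y-y'\|
\]
for all $y,y'\in\cY$.
\end{theorem}

\begin{proof}
We may assume $K\ge2$. In this proof $C$ depends only on $K$. Extend the family to $\R^K$ by nearest-point projection onto $\cY$, which keeps it $1$-Lipschitz. Let $\ell$ be a sufficiently small power of $1/4$, and put
\[
h=\ell^{3/2},\qquad\tau=\ell^2 .
\]
We will achieve error $Ch$ and Lipschitz constant $Ch/\tau=Ch^{-1/3}$.

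Let $m=\lceil16\cdot5^Nh^{-N-2}\rceil$. Every probability measure on the unit ball is within $h$ of an element of $\cE_m$ supported in that ball. To see this, move its mass to an $h/2$-net with at most $(5/h)^N$ points and round the weights to multiples of $1/m$.

\emph{Step 1: labels.} Consider the dyadic cubes $Q\subset\R^K$ with sides $s\in\{\ell,\ell/2,\ldots,h\}$. For each of them choose $m$ points $\xi_Q$ in the unit ball such that $[\xi_Q]$ is within $h$ of $\nu_y$ at the centre of $Q$. Working from large cubes to small ones, order each $\xi_Q$ by an optimal matching with the ensemble of its parent cube. Put $\xi(y)=\xi_Q$ for the smallest cube $Q$ containing $y$. Then $W([\xi(y)],\nu_y)\le Ch$, and a geometric series gives
\begin{equation}\label{osc}
\|\xi(y)-\xi_Q\|_m\le Cs\qquad\text{whenever $y\in Q$ and $Q$ has side $s$.}
\end{equation}
For cubes $Q,Q'$ of side $\ell$ with a common facet, fix permutations $\Pi_{QQ'}=\Pi_{Q'Q}^{-1}$ such that
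\begin{equation}\label{transition}
\|\xi_Q-\Pi_{QQ'}\xi_{Q'}\|_m\le C\ell .
\end{equation}

Let $d_1(y)\le d_2(y)\le\cdots$ be the distances of the coordinates of $y$ from $\ell\mathbb{Z}$ in increasing order, with $d_3=\infty$ if $K=2$. In the next three steps we define a continuous map $Z:\R^K\to\cE_m$.

\emph{Step 2: the region $d_2\ge2\tau$.} Here the box $y+[-\tau,\tau]^K$ meets either one cube of side $\ell$ or two with a common facet. In the second case, relabel $\xi$ on one of them by means of (\ref{transition}). Let $\bar\xi(y)$ be the average of $\xi$ over the box, and put $Z(y)=[\bar\xi(y)]$. This does not depend on which cube supplies the labels.

Let $g_1(y)$ be the largest side $s$ such that some coordinate of $y$ is within $8\tau$ of $s\mathbb{Z}$, and let $g_1(y)=0$ if there is none. On a neighbourhood of the box, the relabelled $\xi$ oscillates by at most $Cg_1(y)$. Indeed, $\xi$ is constant there if $g_1=0$. If $0<g_1<\ell$, the box lies inside a cube of side $2g_1$ and (\ref{osc}) applies. If $g_1=\ell$, we use (\ref{transition}) as well. Hence the error $W(Z(y),\nu_y)$ is at most $C(h+g_1)$, and the local Lipschitz constant of $Z$ is at most $Cg_1/\tau$.

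\emph{Step 3: the region $d_2\le2\tau$, $d_3\ge4\tau$.} This region is a disjoint union of tubes. Each tube is the product of a square of side $4\tau$ and a cube in the remaining coordinates $y''$, and it meets four cubes of side $\ell$. Within a tube, $d_2$ is the maximum-norm distance from the centre of the square.

Parametrize the boundary of the square by normalized arc length $t\in[0,1]$, starting at the corner in one of the four cubes, $Q$, and carry the labels of $Q$ along. On the lateral boundary of the tube, Step 2 then gives $Z=[\zeta(t,y'')]$ with
\[
\zeta(1,y'')=\Pi\,\zeta(0,y''),\qquad\|\zeta-\xi_Q\|_m\le C\ell ,
\]
where $\Pi$ is the product of the four permutations encountered. In particular $\|\xi_Q-\Pi\xi_Q\|_m\le C\ell$. The Lipschitz constants of $\zeta$ are at most $C\ell$ in $t$ and $C\ell/\tau$ in $y''$.

Extend the coordinate $t$ radially. As $d_2$ decreases from $2\tau$ to $\tau$, interpolate linearly from $\zeta(t,y'')$ to $(1-t)\xi_Q+t\,\Pi\xi_Q$. For both paths the endpoints differ by the same permutation $\Pi$, so the result is continuous as a map into $\cE_m$. As $d_2$ decreases from $\tau$ to $\tau/2$, run the homotopy of Lemma \ref{filling} with $\lambda=C\ell$. Keep $Z$ constant for $d_2\le\tau/2$. Throughout the tube, the error is at most $C\sqrt\ell$ and the local Lipschitz constant is at most $C\sqrt\ell/\tau$.

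\emph{Step 4: small $d_3$.} The map $Z$ is now defined wherever $d_3\ge4\tau$, with all members in the unit ball. Multiply the members by a factor that is $0$ for $d_3\le5\tau$, is $1$ for $d_3\ge6\tau$, and is linear in $d_3$ in between. Put $Z=\delta_0$ for $d_3<4\tau$. With
\[
g=g_1+\sqrt\ell\;{\bf 1}_{\{d_2\le8\tau\}}+{\bf 1}_{\{d_3\le8\tau\}},
\]
the map $Z$ has error at most $C(h+g(y))$ and local Lipschitz constant at most $Cg(y)/\tau$ at every $y\in\R^K$.

\emph{Step 5: pooling.} Repeat the construction with the grid translated by each of the $\ell^{-K}$ vectors $u\in\{0,\tau,\ldots,\ell-\tau\}^K$. The resulting maps $Z_u$ obey the same bounds with $g(y-u)$ in place of $g(y)$.

Fix $y$ and let $u$ be uniformly distributed. A given coordinate of $y-u$ lies within $8\tau$ of $s\mathbb{Z}$ with probability at most $17\tau/s$, and the coordinates are independent. Therefore
\begin{equation}\label{mean}
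\mathbb{E}_u[g(y-u)^2]\le C\Bigl(\sum_s s^2\,\frac\tau s+\ell\,\frac{\tau^2}{\ell^2}+\frac{\tau^3}{\ell^3}\Bigr)\le C\ell^3=Ch^2 .
\end{equation}
The mixture $\mu_y=\mathbb{E}_u[Z_u(y)]$ is an equally weighted ensemble with $M_0=m\ell^{-K}$ members. Convexity of $W^2$ and (\ref{mean}) give $W(\mu_y,\nu_y)\le Ch$. With $y_t=(1-t)y+ty'$, they also give
\[
W(\mu_y,\mu_{y'})^2\le\frac{C\|y-y'\|^2}{\tau^2}\int_0^1\mathbb{E}_u[g(y_t-u)^2]\,dt\le C\,\frac{h^2}{\tau^2}\,\|y-y'\|^2 .
\]

For any $M\ge M_0/h^2$, take $\lfloor M/M_0\rfloor$ copies of this ensemble and put the remaining members at the origin. They form a fraction of at most $h^2$, so both bounds persist. It remains to choose the largest permitted $\ell$ with $Ch\le\varepsilon$. Then $h$ is comparable to $\varepsilon$, and $M_0/h^2\le C_{K,N}\,\varepsilon^{-(N+K+4)}$.
\end{proof}

\section{Conclusions}

By Theorems \ref{thmlower} and \ref{thmupper}, for $K,N\ge2$ and small $\varepsilon$,
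\[
c_N\,\varepsilon^{-1/3}\le\Lambda_{K,N}(\varepsilon)\le C_K\,\varepsilon^{-1/3},
\]
whereas $\Lambda_{K,N}\le2$ if the state or the observation is scalar. The stability of the univariate ensemble transform therefore has no multivariate counterpart that is valid for all well-conditioned posteriors. A method that is to converge with bounded sensitivity must restrict the class of posteriors or give up equal weights. The arguments apply unchanged when $y$ is a model parameter.

Three questions remain open. Theorem \ref{thmET} does not decide whether the second moment of the ET gain diverges in the linear Gaussian model. We have not determined how the best constant in Theorem \ref{thmupper} depends on $K$. Finally, that theorem is an existence result which uses the whole family of posteriors, and we do not know whether a practical transform, such as an entropically regularized one, attains the exponent $1/3$.

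\end{document}
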